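\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Sec}{\operatorname{Sec}}

\title{Short Proofs of the Identifiability Threshold\\ for Plackett-Luce Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a mixture of $k$ Plackett-Luce models is determined by the distribution of its rankings. Recent work on language model alignment rests on the theorem that rankings of $m\le 2k-1$ responses do not determine the mixture. We prove this theorem in full without computing any ranking probability, using a count of linear equations and the connectedness of a circle. The same work claims that adding $k$ unranked responses with distinct scores restores identifiability. We show that this second claim is false as stated, and give two corrected versions. First, a short induction shows that top-$m$ lists identify every mixture once $m\ge 2k-1$. This bound is sharp, and it proves the conjecture of Zhao, Piech, and Xia that full rankings of $2k$ responses suffice. Second, using a theorem on secant varieties, we show that the claim holds for almost every mixture throughout its original range of parameters.
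\end{abstract}

\section{Introduction}

We consider rankings produced by a population with $k$ hidden groups, each following its own Plackett-Luce (PL) model. Before estimating the groups, one needs to know whether the ranking distribution determines them. \citet{li2026} raise this question for annotators who rank the responses of a language model. They support their algorithm, MoPLEx, with two propositions.
\begin{description}
\item[(U) Unidentifiability.] Mixtures of $k$ PL models on full rankings of $m$ responses are not identifiable if $2\le m\le 2k-1$.
\item[(A) Augmentation.] Suppose that $m\ge2$ responses are supplemented by at least $k$ generated responses, whose scores are distinct within each component. Then the mixture is identifiable from top-$m$ lists of the enlarged set.
\end{description}

Statement (U) is their headline result, and it goes back to \citet{zhao2016}. The natural approach is to tie all responses but one, so that few ranking probabilities are different and the components satisfy a linear relation. The positive and negative parts of the relation then give two mixtures with the same distribution.

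The difficulty is that each part may have at most $k$ terms. \citet{zhao2016} ensure this by computing the probabilities, writing down an explicit relation, and verifying it through three lemmas on divided differences. \citet{li2026} take an arbitrary relation among $2k$ components and do not count its signs, so their argument as written allows up to $2k-1$ components on one side.

This paper removes the computation by taking $2k+1$ components. The relations then contain a circle, and some point of the circle has at most $k$ coefficients of each sign. This proves (U) at full strength (Proposition~\ref{prop_short}).

Statement (A) cannot be proved as it stands: it fails for $k=m=2$, and for $k\ge 2^m$ it fails however many responses are added (Proposition~\ref{prop_counter}). We prove that its conclusion holds when $m\ge 2k-1$, with no assumption of distinct scores (Proposition~\ref{prop_long}). As a consequence, the bound in (U) is tight for every $k$, which \citet{zhao2016} conjectured and proved for $k=2$. These three proofs are elementary and self-contained. As a separate extension, we deduce from a theorem of \citet{mm2024} that (A) becomes true when distinct scores are replaced by generic parameters (Proposition~\ref{prop_generic}).

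\section{Preliminaries}

We label the candidate responses $1,\dots,n$. For $0\le\ell\le n-1$, a \emph{top-$\ell$ list} is a sequence $\sigma=(\sigma_1,\dots,\sigma_\ell)$ of distinct responses. The responses outside the list are ranked below it, in no specified order.

\paragraph{Plackett-Luce models.}
A \emph{score vector} is a vector $r\in\mathbb R^n$ with positive entries that sum to one. In the alignment setting, the entries are exponentiated rewards, normalized by their sum. The PL model with scores $r$ gives a list the probability
\begin{equation}\label{eq_pl}
P_r(\sigma)=\prod_{t=1}^{\ell}\frac{r_{\sigma_t}}{1-r_{\sigma_1}-\dots-r_{\sigma_{t-1}}}.
\end{equation}
The empty list has probability one. We use the notion of identifiability of \citet{zhao2016} and \citet{li2026}.

\begin{definition}\label{def_id}
Mixtures of $k$ PL models are \emph{identifiable} from top-$\ell$ lists if there are no disjoint sets $R$ and $V$, each with at most $k$ score vectors, such that
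\[
\sum_{r\in R}\alpha_rP_r(\sigma)=\sum_{v\in V}\alpha_vP_v(\sigma)
\quad\text{for every top-$\ell$ list }\sigma,
\]
where the weights on each side are positive and sum to one.
\end{definition}

\paragraph{Problem statement.}
We ask which triples $(n,\ell,k)$ give identifiability. A full ranking is determined by all but its last entry, so (U) concerns $n=m$ and $\ell=m-1$. Statement (A) concerns $n=m'$ and $\ell=m$, where $m'\ge m+k$ counts the original and generated responses together.

\section{Unidentifiability from Short Rankings}\label{sec_short}

We begin with an instance of the construction of \citet{zhao2019}. Take $n=4$ and $\ell=2$, and let $Q_x$ be the PL distribution with scores proportional to $(1,1,1,x)$. Since the first three responses are tied, $Q_x$ is determined by the law of the position of response $4$:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & First & Second & Not listed\\
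\midrule
$20\,Q_2$ & 8 & 6 & 6\\
$30\,Q_3$ & 15 & 9 & 6\\
$42\,Q_4$ & 24 & 12 & 6\\
$56\,Q_5$ & 35 & 15 & 6\\
\bottomrule
\end{tabular}
\end{center}
The rows cancel with coefficients $1,-3,3,-1$. Hence
\begin{equation}\label{eq_example}
\tfrac{10}{73}\,Q_2+\tfrac{63}{73}\,Q_4=\tfrac{45}{73}\,Q_3+\tfrac{28}{73}\,Q_5 .
\end{equation}
The general statement is as follows.

\begin{proposition}[\citealp{zhao2016,zhao2019}]\label{prop_short}
Let $1\le\ell\le n-1$. If $\ell\le 2k-2$, then mixtures of $k$ PL models are not identifiable from top-$\ell$ lists. In particular, they are not identifiable from full rankings of $m$ responses when $2\le m\le 2k-1$.
\end{proposition}

Our proof needs only the number of columns in a table like the one above, and none of its entries. It is given in Appendix~\ref{app_short}.

\section{Identifiability from Longer Rankings}

This section has two parts. First, we prove the converse of Proposition~\ref{prop_short}. Second, we examine what is gained by adding unranked responses.

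\subsection{Lengthening the ranking}

\begin{proposition}\label{prop_long}
Let $1\le\ell\le n-1$. The top-$\ell$ distributions of any $\ell+1$ or fewer distinct score vectors are linearly independent. In particular, mixtures of $k$ PL models are identifiable from top-$\ell$ lists when $\ell\ge 2k-1$.
\end{proposition}

The idea is that a response $i$ can be removed in two ways: by ignoring it, or by requiring it to come first. Both leave the same PL model on the other responses, but the second multiplies it by the score of $i$. A linear combination of the two therefore cancels a chosen component, at the cost of one position in the list. The proof is in Appendix~\ref{app_long}.

Propositions~\ref{prop_short} and~\ref{prop_long} together give the exact thresholds. Full rankings of $m\ge2$ responses identify mixtures of $k$ PL models if and only if $m\ge 2k$. Top-$m$ lists from $m'>m$ responses do so if and only if $m\ge 2k-1$.

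\subsection{Adding unranked responses}

Equation~\eqref{eq_example} already contradicts (A). Regard responses $3$ and $4$ as the generated ones. Then $m=2$ and $m'-m=k=2$, and the generated responses have distinct scores in all four components. The failure persists if we forbid all ties and allow any number of generated responses.

\begin{proposition}\label{prop_counter}
Let $m\ge2$, $k\ge 2^m$, and $m'\ge m+k$. Mixtures of $k$ PL models on $m'$ responses are not identifiable from top-$m$ lists, even if every component is required to have $m'$ distinct scores.
\end{proposition}

The reason is that a list cannot detect an exchange of scores between two responses that it omits. The proof is in Appendix~\ref{app_counter}.

We can also locate the error in the argument for (A). It forms a $2k\times 2k$ matrix $\hat F$ and claims that $\hat F$ is invertible \citep[Appendix~A.4]{li2026}. In its Case~1, however, the first $k+1$ rows span a space of dimension two, so $\hat F$ is singular for $k\ge2$. The polynomial whose roots are counted there can be identically zero.

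The range of parameters in (A) is nevertheless valid for typical mixtures.

\begin{proposition}\label{prop_generic}
Let $m\ge2$ and $m'\ge m+k$. For Lebesgue-almost every choice of $k$ mixing weights and $k$ score vectors on $m'$ responses, no other mixture of at most $k$ PL models has the same top-$m$ distribution.
\end{proposition}

Here mixtures that differ only in the order of their components are regarded as equal. This is the only result for which we rely on outside theorems, and the other three do not depend on it. It is proved in Appendix~\ref{app_generic}.

\section{Related Work}

The closest work is that of \citet{zhao2016}, who introduced the family with all but one response tied. Besides (U), they proved identifiability for $k=2$ and $m\ge4$ by a case analysis, and generic identifiability from full rankings for $m\ge 6$ and $k\le\lfloor (m-2)/2\rfloor!$. \citet{zhao2019} extended the explicit relation to partial orders, including top-$\ell$ lists, and showed that top-$3$ lists identify two components. \citet{zhang2022} studied generic identifiability of two-component mixtures by algebraic geometry; see \citet{fang2026} for a survey. We know of no earlier proof of the sharp threshold for $k\ge3$. \citet{zhao2018} obtained the analogue of (U) for random utility models with symmetric densities. In comparison, our proof of (U) uses only that tied responses are interchangeable.

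Several of our ideas have precedents. The balancing step in Proposition~\ref{prop_short} is the linear van Kampen-Flores theorem, which we prove in place. Proofs of that theorem through linear relations, in the manner of Radon's theorem, are known \citep{bm2015}; our contribution is to apply it here. In Proposition~\ref{prop_long}, the description of the PL model by exponential clocks is classical \citep[see][]{yellott1977}, and the choice of a response whose deletion preserves distinctness resembles the theorem of \citet{bondy1972} on set systems. Proposition~\ref{prop_counter} adapts the parity construction used for rankings of small subsets \citep{ammar2014,mao2022}. The four-response illustration of \citet{li2026} is itself a case of that construction.

\section{Conclusion}

Mixtures of $k$ PL models are identifiable from top-$\ell$ lists exactly when $\ell\ge 2k-1$. One direction follows from symmetry and a count of equations, and the other from cancelling one component per position. Adding $k$ unranked responses identifies almost every mixture, but distinct scores do not exclude the exceptions.

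\section*{Limitations and Future Work}

First, our proof of Proposition~\ref{prop_short} gives no formula for the mixing weights, whereas that of \citet{zhao2016} does. Second, under the assumption of distinct scores, we settle (A) for $k\le (m+1)/2$, for $k\ge 2^m$, and for $(k,m,m')=(2,2,4)$. We leave the other cases open. Finally, our results concern the exact distribution over all top-$\ell$ lists. They do not address finite samples or data in which generated responses are always placed last, and they do not bear on the experiments of \citet{li2026}.

\begin{thebibliography}{99}

\bibitem[Ammar et~al.(2014)]{ammar2014}
A.~Ammar, S.~Oh, D.~Shah, and L.~F. Voloch. 2014.
What's your choice? Learning the mixed multi-nomial logit model. In \emph{ACM SIGMETRICS}.

\bibitem[Bogdanov and Matushkin(2015)]{bm2015}
I.~I. Bogdanov and A.~D. Matushkin. 2015.
Algebraic proofs of linear versions of the Conway--Gordon--Sachs theorem and the van Kampen--Flores theorem. arXiv:1508.03185.

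\bibitem[Bondy(1972)]{bondy1972}
J.~A. Bondy. 1972.
Induced subsets. \emph{Journal of Combinatorial Theory, Series B}, 12:201--202.

\bibitem[Chiantini and Ciliberto(2002)]{cc2002}
L.~Chiantini and C.~Ciliberto. 2002.
Weakly defective varieties. \emph{Transactions of the American Mathematical Society}, 354:151--178.

\bibitem[Fang et~al.(2026)]{fang2026}
S.~Fang, R.~Han, Y.~Luo, and Y.~Xu. 2026.
Recent advances in the Bradley--Terry model: theory, algorithms, and applications. arXiv:2601.14727.

\bibitem[Li et~al.(2026)]{li2026}
D.~Li, Z.~Zhang, L.~Wang, and H.~R. Zhang. 2026.
MoPLEx: Estimating Plackett-Luce mixture models for multi-objective alignment. arXiv:2608.25200.

\bibitem[Mao and Wu(2022)]{mao2022}
C.~Mao and Y.~Wu. 2022.
Learning mixtures of permutations: Groups of pairwise comparisons and combinatorial method of moments. \emph{Annals of Statistics}, 50. arXiv:2009.06784.

\bibitem[Massarenti and Mella(2024)]{mm2024}
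A.~Massarenti and M.~Mella. 2024.
Bronowski's conjecture and the identifiability of projective varieties. \emph{Duke Mathematical Journal}, 173. arXiv:2210.13524.

\bibitem[Yellott(1977)]{yellott1977}
J.~I. Yellott. 1977.
The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. \emph{Journal of Mathematical Psychology}, 15:109--144.

\bibitem[Zhang et~al.(2022)]{zhang2022}
X.~Zhang, X.~Zhang, P.-L. Loh, and Y.~Liang. 2022.
On the identifiability of mixtures of ranking models. arXiv:2201.13132.

\bibitem[Zhao et~al.(2016)]{zhao2016}
Z.~Zhao, P.~Piech, and L.~Xia. 2016.
Learning mixtures of Plackett-Luce models. In \emph{ICML}, pages 2906--2914. arXiv:1603.07323.

\bibitem[Zhao et~al.(2018)]{zhao2018}
Z.~Zhao, T.~Villamil, and L.~Xia. 2018.
Learning mixtures of random utility models. In \emph{AAAI}.

\bibitem[Zhao and Xia(2019)]{zhao2019}
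Z.~Zhao and L.~Xia. 2019.
Learning mixtures of Plackett-Luce models from structured partial orders. In \emph{NeurIPS}. arXiv:1910.11721.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition~\ref{prop_short}}\label{app_short}

\begin{proof}
For $c=1,\dots,2k+1$, let $Q_c$ be the top-$\ell$ distribution with scores proportional to $(1,\dots,1,c)$. These score vectors are distinct because $n\ge2$. By symmetry, $Q_c(\sigma)$ depends on $\sigma$ only through the place of response $n$, which is either one of the $\ell$ positions or outside the list. Thus the system
\begin{equation}\label{eq_relation}
\sum_{c=1}^{2k+1}\beta_c\,Q_c(\sigma)=0\quad\text{for all }\sigma
\end{equation}
has at most $\ell+1\le 2k-1$ different equations in $2k+1$ unknowns. Its solutions therefore contain a circle $C$ centered at the origin.

Let $U$ be the set of $\beta\in C$ with more than $k$ positive entries. The sets $U$ and $-U$ are open in $C$, and they are disjoint because there are only $2k+1$ entries. If they covered $C$, both would be nonempty and $C$ would be disconnected. So some $\beta\in C$ has at most $k$ positive and at most $k$ negative entries.

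Summing \eqref{eq_relation} over $\sigma$ gives $\sum_c\beta_c=0$. Hence the positive and negative parts of $\beta$ have the same total $W$, and $W>0$ since $\beta\ne0$. Then
\[
\sum_{c:\,\beta_c>0}\frac{\beta_c}{W}\,Q_c=\sum_{c:\,\beta_c<0}\frac{-\beta_c}{W}\,Q_c
\]
equates two mixtures with disjoint sets of at most $k$ components.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_long}}\label{app_long}

We first record the two ways of removing a response $i$. For a score vector $v$, let $v^{-i}=(v_j/(1-v_i))_{j\ne i}$. For a list $\tau$ of $\ell-1$ responses other than $i$, let $E(i,\tau)$ be the set of top-$\ell$ lists whose first $\ell-1$ entries other than $i$ form $\tau$. Then
\begin{equation}\label{eq_remove}
P_v(i,\tau)=v_i\,P_{v^{-i}}(\tau),
\qquad
\sum_{\sigma\in E(i,\tau)}P_v(\sigma)=P_{v^{-i}}(\tau).
\end{equation}
The first identity is immediate from \eqref{eq_pl}. For the second, give each response $j$ an independent exponential clock of rate $v_j$. By memorylessness, the order in which the clocks ring follows \eqref{eq_pl}. The clocks other than $i$ have rates proportional to $v^{-i}$, so their order follows $P_{v^{-i}}$.

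\begin{proof}[Proof of Proposition~\ref{prop_long}]
We prove the following claim by induction on $\ell\ge0$, for all $n>\ell$: if $V$ is a set of at most $\ell$ score vectors and $r\notin V$ is a score vector, then $P_r$ is not a linear combination of $\{P_v:v\in V\}$ on top-$\ell$ lists. This is clear when $V$ is empty, which covers $\ell=0$. Assume that $V$ is nonempty.

\emph{Choosing a response.} We find $u\in V$ and a response $i$ such that
\begin{equation}\label{eq_choice}
u_i\ne r_i,\qquad\text{and}\qquad v^{-i}\ne r^{-i}\ \text{ for all }v\in V\setminus\{u\}.
\end{equation}
If $V=\{u\}$, take any $i$ with $u_i\ne r_i$. Otherwise $n\ge3$. Say that $v\in V$ \emph{blocks} $j$ if $v^{-j}=r^{-j}$, that is, if $v$ is proportional to $r$ outside coordinate $j$. A vector that blocked two responses would be proportional to $r$, since the two constants agree at a third response, and so it would equal $r$. Hence at most $|V|<n$ responses are blocked.

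If no response is blocked, take any $u\in V$ and any $i$ with $u_i\ne r_i$. If some $u\in V$ blocks a response $j$, then $u=\lambda r$ outside $j$ and $1-u_j=\lambda(1-r_j)$, where $\lambda\ne1$ because $u\ne r$. So $u$ differs from $r$ in every coordinate, and any unblocked $i$ satisfies \eqref{eq_choice}.

\emph{Cancelling a component.} Suppose that $P_r=\sum_{v\in V}\beta_vP_v$. Evaluate this equation at $(i,\tau)$, and subtract $u_i$ times its sum over $E(i,\tau)$. By \eqref{eq_remove}, for every $\tau$,
\[
(r_i-u_i)\,P_{r^{-i}}(\tau)=\sum_{v\in V\setminus\{u\}}\beta_v\,(v_i-u_i)\,P_{v^{-i}}(\tau).
\]
By \eqref{eq_choice}, this expresses $P_{r^{-i}}$ through at most $\ell-1$ other PL models, on top-$(\ell-1)$ lists of $n-1$ responses. That contradicts the induction hypothesis.

The claim gives the stated linear independence. An equality as in Definition~\ref{def_id} would be a nontrivial relation among at most $2k$ distinct models, so none exists when $2k\le\ell+1$.
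\end{proof}

\subsection{Proof of Proposition~\ref{prop_counter}}\label{app_counter}

\begin{proof}
Since $m'\ge m+2^m\ge 2m+2$, we can fix $m+1$ disjoint pairs of responses. Fix also a score vector $r$ with distinct entries. For a set $S$ of these pairs, let $r^S$ be obtained from $r$ by exchanging the two scores within each pair in $S$. The vectors $r^S$ are distinct, and each has distinct entries.

A top-$m$ list $\sigma$ contains neither member of some pair $p$. By \eqref{eq_pl}, its probability depends only on the scores of the responses that it contains. So $P_{r^S}(\sigma)$ is unchanged when $p$ is added to or removed from $S$. This operation matches the sets of even size with those of odd size, and hence
\[
2^{-m}\sum_{|S|\text{ even}}P_{r^S}(\sigma)=2^{-m}\sum_{|S|\text{ odd}}P_{r^S}(\sigma).
\]
Each side is a mixture of $2^m\le k$ components.
\end{proof}

\subsection{Extension to generic parameters}\label{app_generic}

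Let $X\subset\mathbb P^N$ be an irreducible complex variety of dimension $d$ that lies in no hyperplane. Its secant variety $\Sec_h(X)$ is the closure of the union of the spans of $h$ points of $X$. Its Gauss map sends a smooth point to the projective tangent space at that point. We use two published results.
\begin{enumerate}
\item \citet[Theorem~1.5]{mm2024}. Suppose that $\dim\Sec_{k+1}(X)=(k+1)d+k\le N$ and that the Gauss map of $X$ is generically finite. Then a general point of $\Sec_k(X)$ lies on exactly one $(k-1)$-plane spanned by $k$ points of $X$.
\item The trisecant lemma \citep[see][]{cc2002}. If $k\le N-d$, then the span of $k$ general points of $X$ meets $X$ only in those points.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop_generic}]
Put $n=m'\ge k+2$. The top-$2$ distribution is a marginal of the top-$m$ distribution, so it suffices to treat top-$2$ lists. Their probabilities form the off-diagonal array
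\[
\phi(r)_{ij}=\frac{r_ir_j}{1-r_i},\qquad i\ne j.
\]
Let $r$ range over complex vectors with $\sum_i r_i=1$ and all $r_i\ne1$. Let $X$ be the closure of the image of $\phi$ in $\mathbb P^N$, where $N=n(n-1)-1$. The row sums of $\phi(r)$ are the entries of $r$. Hence $\phi$ is an embedding into the affine chart where the entries sum to one, and $X$ is irreducible of dimension $d=n-1$.

\emph{The Gauss map.} The tangent space at $\phi(r)$ determines the differential of $\phi$ at $r$, as the inverse of the row-sum map on tangent directions. For distinct $i,j,l$, the derivative of $\phi_{ij}$ along $e_j-e_l$ is $r_i/(1-r_i)$, which determines $r_i$. So the Gauss map is generically injective.

\emph{The secant dimensions.} For $c\le n-1$, set $\psi_c(\lambda,q,\varepsilon)=\lambda\,\phi((1-\varepsilon)e_c+\varepsilon q)$, where $q_c=0$ and $\sum_jq_j=1$. For distinct $i,j\ne c$, its entries at $(c,j)$, $(i,c)$, and $(i,j)$ are
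\[
\lambda(1-\varepsilon)q_j,\qquad
\frac{\lambda\varepsilon(1-\varepsilon)q_i}{1-\varepsilon q_i},\qquad
\frac{\lambda\varepsilon^2q_iq_j}{1-\varepsilon q_i}.
\]
Thus $\psi_c$ extends regularly to $\varepsilon=0$, with values in the cone over $X$. Differentiate at $\lambda=1$, $\varepsilon=0$, and $q_j=1/(n-1)$ for $j\ne c$. The derivatives in $\lambda$ and $q$ span all arrays supported on row $c$. In row $n$, the derivative in $\varepsilon$ is nonzero exactly at $(n,c)$.

It follows that $\psi_1+\dots+\psi_{n-1}$, with separate variables in each term, has a surjective differential. Therefore $\Sec_{n-1}(X)=\mathbb P^N$, and in particular $X$ lies in no hyperplane. Each further point raises the dimension of a secant variety by at most $n$. Since $N=(n-1)n-1$, this forces $\dim\Sec_h(X)=hn-1$ for every $1\le h\le n-1$, including $h=k+1$.

\emph{Uniqueness.} Both cited results now apply, since also $k\le n(n-2)=N-d$. The map from weights and score vectors to their mixture $p$ has dense image in $\Sec_k(X)$. So, outside a proper algebraic set of parameters, three things hold:
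\begin{itemize}
\item $p\notin\Sec_{k-1}(X)$, where $\Sec_0(X)=\emptyset$;
\item the components span the only $(k-1)$-plane through $p$ that is spanned by points of $X$;
\item this plane meets $X$ only in the $k$ components.
\end{itemize}
Any representation of $p$ by at most $k$ components then uses $k$ independent points, which span the same plane. They are therefore the same points, with the same weights. A proper algebraic set meets the real parameter space in a set of measure zero, which completes the proof.
\end{proof}

\end{document}
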